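\documentclass[12pt,centertags,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\bF}{\mathbb F}
\newcommand{\bE}{\mathbb E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\ud}{\mathrm d}
\newcommand{\one}{{(1)}}
\newcommand{\two}{{(2)}}
\newcommand{\ii}{{(i)}}
\newcommand{\ind}{\mathbf 1}
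\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[A direct proof for optimal reinsurance with contagion]{Optimal reinsurance in a dynamic contagion model: a direct proof of the BSDE characterization under a moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the reinsurance problem of \citet{CC24}, with exponential utility, clustered claims and a compact family of contracts. Their main result identifies the Snell envelope of null reinsurance with the unique square-integrable solution of a backward stochastic differential equation (BSDE). We give a short argument based on the Doob--Meyer decomposition, with no Lipschitz estimate and no general existence theorem for BSDEs. Let $\xi$ be the terminal disutility without reinsurance. If $\xi$ is integrable, the Snell envelope solves the BSDE and the optimal strategies are exactly the maximizers of the generator. If $\xi$ and the exponential cost of maximal reinsurance are square integrable, the solution is square integrable and unique in that class. We prove the verification theorem under the original assumptions. Under those assumptions alone the existence theorem is false, as we show by an example. The second moment of $\xi$, which the original proof also uses, repairs it, and no moment of lower order does.
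\end{abstract}

\maketitle

\section{Introduction}

\noindent Insurance claims often arrive in clusters. The dynamic contagion process of \citet{DZ11} accounts for this by letting the claim intensity jump both at external shocks and at the claims themselves. For an insurer with exponential utility, optimal reinsurance in such a model was studied by \citet{BCCS24} under partial information and by \citet{CC24} under complete information.

The main result of the latter paper, its Corollary 5.6, states that the Snell envelope $W^N$ of null reinsurance is the unique square-integrable solution of a BSDE, and that maximizing the generator yields an optimal strategy. It combines a verification theorem and an existence theorem (Theorems 5.4 and 5.5 there). Since the intensity is unbounded, existence is drawn from the theory of \citet{PPS18} for stochastic Lipschitz generators. That theory rests on a fixed point argument in weighted spaces, and its application requires exponential moments of the integrated intensity. \citet{CC25} follow the same route for a related prevention problem.

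In this work, we show directly that $W^N$ solves the equation. A strategy $u$ multiplies the terminal disutility $\xi$ of null reinsurance by a factor $G^u_T$. Since the reinsurer never pays more than the total claims, the processes $G^u$ have a strictly positive random lower bound $\gamma$ that does not depend on $u$. Let $B$ be the difference between the Doob--Meyer drift of $W^N$ and the drift prescribed by the BSDE. Testing with a maximizer of the generator shows that $B$ is nondecreasing. It follows that every strategy misses the optimal value by at least $\bE[\gamma B_T]$, so $B=0$. The intensity is never estimated in this argument. The remaining assertions come from the sign of the generator, which is nonnegative because null reinsurance is always available.

One hypothesis has to be corrected. The original existence proof uses the claim that the cumulative losses have exponential moments of all orders \citep[Proposition 3.6(a)]{CC24}. With self-excitation this can fail, and so can the existence theorem itself; see Example \ref{ex:counter}. It therefore cannot be proved as printed. For a compact family of contracts and general predictable premiums, we prove the following.
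\begin{itemize}
\item The verification theorem and uniqueness hold under the original assumptions (Theorem \ref{th:ver}).
\item If $\bE[\xi]<+\infty$, that is, if null reinsurance is admissible, then $W^N$ solves the BSDE and an optimal strategy exists. The solution is square integrable if $\bE[\xi^2]<+\infty$ (Theorem \ref{th:ex}).
\item All conclusions of the original Corollary 5.6 hold if $\xi$ and the exponential cost of maximal reinsurance are square integrable (Corollary \ref{cor:main}). The original proof uses both conditions, and the original assumptions imply the second.
\end{itemize}

Our method belongs to the martingale approach to stochastic control; see \citet{BV77}, \citet{DE77} and \citet{EK81}. In particular, Proposition \ref{prop:bellman} is the classical Bellman principle, and the use of nearly optimal controls to identify the drift of a value process goes back at least to \citet{D73}. The closest work on reinsurance is \citet{BC20}, who derive the analogous BSDE from the Bellman principle, assuming a bounded intensity and the existence of an optimal control. In a portfolio problem with unconstrained strategies, \citet{LQ11} use dynamic programming to describe the value as a maximal subsolution. What we add is the observation that here the bound $G^u\ge\gamma$ closes the classical argument, with unbounded intensity and without an optimal control being known in advance.

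Sections \ref{sec:model} and \ref{sec:problem} recall the model and the problem. Section \ref{sec:bsde} contains the main results and their proofs. Section \ref{sec:moment} gives sufficient conditions for the moment hypothesis, and the counterexample. Two routine moment bounds, neither of which is needed for Corollary \ref{cor:main}, are proved in Appendix \ref{app}.

\section{The mathematical framework}\label{sec:model}

\noindent Fix $T>0$ and a complete probability space $(\Omega,\F,\Pp)$. Claims and external shocks are marked point processes
\[
m^\ii(\ud t,\ud z)=\sum_{n\ge1}\delta_{(T^\ii_n,Z^\ii_n)}(\ud t,\ud z),\qquad i=1,2,
\]
with marks in $[0,+\infty)$, finitely many points in $(0,T]$ and no common jump times. We write $N^\ii$ for their counting processes and $C_t=\sum_{n\le N^\one_t}Z^\one_n$ for the cumulative claims. As in \citet[Section 5]{CC24}, $\bF=\{\F_t,\ t\in[0,T]\}$ is the completed filtration generated by $m^\one$ and $m^\two$. It is right-continuous and $\F_0$ is trivial. The compensators are
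\[
\nu^\one(\ud t,\ud z)=\lambda_{t^-}F^\one(\ud z)\,\ud t,\qquad \nu^\two(\ud t,\ud z)=\rho F^\two(\ud z)\,\ud t,
\]
where $F^\ii$ is the law of a generic mark $Z^\ii$ and
\begin{equation}\label{eq:lambda}
\ud\lambda_t=\alpha(\beta-\lambda_t)\,\ud t+\int\ell(z)\,m^\one(\ud t,\ud z)+\int z\,m^\two(\ud t,\ud z).
\end{equation}
Here $\alpha,\beta,\rho,\lambda_0>0$ and $\ell\ge0$ is measurable, so that $\lambda>0$. Integrals in $z$ are over $[0,+\infty)$. For the construction of the model we refer to \citet{DZ11} and \citet{BCCS24}.

Set $\widetilde m^\ii=m^\ii-\nu^\ii$. Let $\mathcal I$ be the class of pairs $\Theta=(\Theta^\one,\Theta^\two)$ of predictable random fields with $\int_0^T\!\int|\Theta^\ii|\,\ud\nu^\ii<+\infty$ a.s., $i=1,2$. For $\Theta\in\mathcal I$,
\[
M^\Theta_t=\sum_{i=1}^2\int_0^t\!\int\Theta^\ii_s(z)\,\widetilde m^\ii(\ud s,\ud z)
\]
is a local martingale of finite variation. Besides basic stochastic calculus, we use three classical facts.
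\begin{itemize}
\item[(A)] \emph{Doob--Meyer decomposition.} A submartingale with right-continuous mean has a c\`adl\`ag modification \citep[Theorem 1.3.13]{KS91}. A nonnegative c\`adl\`ag submartingale on $[0,T]$ is of class (D), hence is the sum of a martingale and a predictable nondecreasing process null at $0$. This is its only decomposition into a local martingale and a predictable process of finite variation null at $0$ \citep[I.3.15, I.3.16]{JS03}.
\item[(B)] \emph{Martingale representation.} Every $\bF$-martingale null at $0$ equals $M^\Theta$ for some $\Theta\in\mathcal I$. This is \citet[Theorem III.4.37]{JS03} with mark space $\{1,2\}\times[0,+\infty)$.
\item[(C)] \emph{Measurable selection.} Let $g(x,u)$ be real-valued, measurable in $x$, and continuous in $u$, where $u$ ranges over a nonempty compact metric space. Then $\max_u g(x,u)$ is attained at a measurable function of $x$ \citep[Theorem 18.19]{AB06}.
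\end{itemize}

\section{Problem formulation}\label{sec:problem}

\noindent Contracts are indexed by a compact set $U\subseteq\overline{\mathbb R}^n$; compactness is also used in the proofs of \citet{CC24}. Under the contract $u$, the insurer retains $\Phi(z,u)\in[0,z]$ out of a claim $z$ and pays a premium at rate $q(t,\omega,u)$. Both functions are continuous in $u$, $\Phi$ is measurable in $z$, and $q$ is predictable in $(t,\omega)$. Two contracts $u_N,u_M\in U$, null and maximal reinsurance, satisfy
\[
\Phi(z,u_N)=z,\qquad 0=q(t,\omega,u_N)\le q(t,\omega,u)\le q(t,\omega,u_M).
\]

Let $\cA$ be the set of all predictable $U$-valued processes, called strategies, and write $q^u_t=q(t,\cdot,u_t)$. The insurance premium rate $c\ge0$ is predictable, and $\int_0^T(c_t+q^{u_M}_t)\,\ud t<+\infty$ a.s. With initial capital $R_0>0$ and interest rate $r\ge0$, the wealth under $u\in\cA$ is
\[
X^u_t=R_0e^{rt}+\int_0^te^{r(t-s)}(c_s-q^u_s)\,\ud s-\int_0^t\!\int e^{r(t-s)}\Phi(z,u_s)\,m^\one(\ud s,\ud z).
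\]
Given a risk aversion $\eta>0$, the problem is
\[
\inf_{u\in\cU}\bE\big[e^{-\eta X^u_T}\big],\qquad \cU=\big\{u\in\cA:\ \bE[e^{-\eta X^u_T}]<+\infty\big\}.
\]
Strategies in $\cU$ are called admissible. The following is Assumption 3.5 of \citet{CC24}. It is in force only where we say so.

\begin{assumption}\label{ass}
For every $a>0$,
\begin{itemize}
\item[i)] $e^{a\ell(Z^\one)}$, $e^{aZ^\one}$ and $e^{aZ^\two}$ are integrable;
\item[ii)] $\exp\big(a\int_0^Tq^{u_M}_t\,\ud t\big)$ is integrable.
\end{itemize}
\end{assumption}

\noindent Write $X^N=X^{u_N}$, $\xi=e^{-\eta X^N_T}$ and $\eta_t=\eta e^{r(T-t)}$. We compare $u\in\cA$ with null reinsurance through
\[
G^u_t=e^{\eta_t(X^N_t-X^u_t)}=\exp\Big(\int_0^t\eta_sq^u_s\,\ud s-\int_0^t\!\int\eta_s\big(z-\Phi(z,u_s)\big)\,m^\one(\ud s,\ud z)\Big).
\]
Then $e^{-\eta X^u_T}=G^u_T\,\xi$, $G^{u_N}=1$, and for all $u\in\cA$ and $t\in[0,T]$
\begin{equation}\label{eq:bounds}
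0<\gamma:=e^{-\eta e^{rT}C_T}\ \le\ G^u_t\ \le\ K_t:=\exp\Big(\int_0^t\eta_sq^{u_M}_s\,\ud s\Big).
\end{equation}
We call $K_T$ the exponential cost of maximal reinsurance.

When $\bE[\xi]<+\infty$, the Snell envelope of null reinsurance and the value process are
\[
W^N_t=\essinf_{u\in\cU(t,u_N)}\bE\big[e^{-\eta X^u_T}\,\big|\,\F_t\big],\qquad
V_t=\essinf_{u\in\cU}\bE\big[e^{-\eta X^u_T+\eta_tX^u_t}\,\big|\,\F_t\big],
\]
where $\cU(t,u_N)$ consists of the admissible strategies equal to $u_N$ on $[0,t]$. It is convenient to drop these constraints. For $u\in\cA$, put
\[
J_t(u)=\bE\big[\xi\,G^u_T/G^u_t\,\big|\,\F_t\big]\in[0,+\infty].
\]
If two strategies agree on $(t,T]\times D$ with $D\in\F_t$, their values of $J_t$ agree on $D$.

\begin{lemma}\label{lem:essinf}
If $\bE[\xi]<+\infty$, then $W^N_t=\essinf_{u\in\cA}J_t(u)$ and $V_t=e^{\eta_tX^N_t}W^N_t$.
\end{lemma}

\begin{proof}
By definition, $W^N_t$ and $e^{-\eta_tX^N_t}V_t$ are the essential infima of $J_t$ over $\cU(t,u_N)$ and over $\cU$. Given $u\in\cA$, let $v=u$ on $(t,T]\times\{J_t(u)\le J_t(u_N)\}$ and $v=u_N$ elsewhere. Then $G^v_t=1$ and $J_t(v)=J_t(u)\wedge\bE[\xi|\F_t]$. Thus $v\in\cU(t,u_N)$ and $J_t(v)\le J_t(u)$, so the three infima agree.
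\end{proof}

\section{A BSDE approach}\label{sec:bsde}

\noindent Put $\kappa_t(z,u)=1-e^{-\eta_t(z-\Phi(z,u))}\in[0,1)$. For a c\`adl\`ag adapted process $Y$ and $\Theta\in\mathcal I$, define
\begin{equation}\label{eq:gen}
\begin{split}
\widetilde f_t(u)&=-Y_{t^-}\,\eta_t\,q(t,\cdot,u)+\int\big(Y_{t^-}+\Theta^\one_t(z)\big)\kappa_t(z,u)\,\lambda_{t^-}F^\one(\ud z),\\
f_t&=\max_{u\in U}\widetilde f_t(u).
\end{split}
\end{equation}
The pair $(Y,\Theta)$ will be clear from the context. We may set $\Theta^\one=0$ on the predictable $\ud t\otimes\Pp$-null set where $\int|\Theta^\one_t|\,\ud F^\one=+\infty$. Then $\widetilde f$ is predictable, it is continuous in $u$ by dominated convergence, and $\int_0^T\max_u|\widetilde f_t(u)|\,\ud t<+\infty$ a.s.

A strategy $u^*\in\cA$ is a \emph{maximizer} if $\widetilde f_t(u^*_t)=f_t$ holds $\ud t\otimes\Pp$-a.e. Maximizers exist by (C), applied to the predictable $\sigma$-field. Note also that
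\begin{equation}\label{eq:sign}
f_t\ge\widetilde f_t(u_N)=0.
\end{equation}

\begin{definition}
A \emph{solution} is a pair $(Y,\Theta)$ as above that satisfies the BSDE
\begin{equation}\label{eq:bsde}
Y_t=\xi-\sum_{i=1}^2\int_t^T\!\!\int\Theta^\ii_s(z)\,\widetilde m^\ii(\ud s,\ud z)-\int_t^Tf_s\,\ud s,\qquad t\in[0,T].
\end{equation}
It is \emph{square integrable} if
\[
\bE\Big[\int_0^TY_t^2\,\ud t+\sum_{i=1}^2\int_0^T\!\!\int|\Theta^\ii|^2\,\ud\nu^\ii\Big]<+\infty.
\]
We identify fields $\Theta^\ii$ that agree $\Pp\otimes\nu^\ii$-a.e.
\end{definition}

\noindent The square-integrable class is the space $\mathcal L^2\times\widehat{\mathcal L}^\one\times\widehat{\mathcal L}^\two$ of \citet{CC24}.

\begin{remark}\label{rem:trunc}
Let $\tau_n=\inf\{t:K_t\ge n\}\wedge T$, $n\ge1$. Almost surely, $\tau_n=T$ for large $n$. Given $u\in\cA$, the strategy $v$ that follows $u$ on $[0,\tau_n]$ and $u_N$ afterwards has $G^v\le n$, so it is admissible if $\bE[\xi]<+\infty$. In that case $f$ is also the essential supremum of $\widetilde f(u)$ over $u\in\cU$. \citet{CC24} write the generator in this form in their statements, and maximize over $U$ in their proofs.
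\end{remark}

\noindent Both theorems below rest on one integration by parts.

\begin{lemma}\label{lem:prod}
Let $Y=Y_0+M^\Theta+A$, where $\Theta\in\mathcal I$ and $A$ is predictable, c\`adl\`ag, of finite variation and null at $0$. For every $u\in\cA$ there is a local martingale $L^u$, null at $0$, such that
\begin{equation}\label{eq:prod}
G^u_tY_t=Y_0+L^u_t+\int_0^tG^u_{s^-}\big(\ud A_s-\widetilde f_s(u_s)\,\ud s\big).
\end{equation}
\end{lemma}

\begin{proof}
The process $A$ does not jump at claim times, since by predictability
\[
\bE\int_0^T\ind_{\{\Delta A_t\ne0\}}\,\ud N^\one_t=\bE\int_0^T\ind_{\{\Delta A_t\ne0\}}\,\lambda_{t^-}\,\ud t=0.
\]
So $Y_t=Y_{t^-}+\Theta^\one_t(z)$ at a claim $(t,z)$. Moreover,
\[
\ud G^u_t=G^u_{t^-}\Big(\eta_tq^u_t\,\ud t-\int\kappa_t(z,u_t)\,m^\one(\ud t,\ud z)\Big).
\]
The pathwise product rule $\ud(G^uY)=G^u_-\,\ud Y+Y\,\ud G^u$ gives
\[
\frac{\ud(G^u_tY_t)}{G^u_{t^-}}=\ud M^\Theta_t+\ud A_t+Y_{t^-}\eta_tq^u_t\,\ud t-\int\big(Y_{t^-}+\Theta^\one_t(z)\big)\kappa_t(z,u_t)\,m^\one(\ud t,\ud z).
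\]
The last integrand is a.s.\ $\nu^\one$-integrable. Writing $m^\one=\widetilde m^\one+\nu^\one$ yields \eqref{eq:prod}.
\end{proof}

\begin{theorem}[Verification and uniqueness]\label{th:ver}
Suppose that either
\begin{equation}\label{eq:moment}
\bE[\xi^2]<+\infty\quad\text{and}\quad\bE[K_T^2]<+\infty,
\end{equation}
or Assumption \ref{ass} holds. Let $(Y,\Theta)$ be a square-integrable solution of \eqref{eq:bsde}. Then $\bE[\xi^p]<+\infty$ for all $p\in[1,2)$, every strategy is admissible, $Y=W^N$, and every maximizer is optimal. There is no other square-integrable solution.
\end{theorem}

\begin{proof}
We have $Y=Y_0+M^\Theta+A$, where $A=\int_0^\cdot f_s\,\ud s$ is nondecreasing by \eqref{eq:sign}. By Doob's inequality, $S=|Y_0|+\sup_t|M^\Theta_t|$ belongs to $L^2$. Clearly $\xi\le\sup_t|Y_t|\le S+A_T$. We claim that
\begin{equation}\label{eq:dom}
\bE\big[K_T(S+A_T)\big]<+\infty.
\end{equation}
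Under \eqref{eq:moment} this is immediate, because $A_T=\xi-Y_0-M^\Theta_T\in L^2$. Under Assumption \ref{ass}, we use $Y\ge-S$ in the first term of \eqref{eq:gen} and the Cauchy--Schwarz inequality in the second:
\[
A_T\le S\log K_T+\Big(\int_0^TY_t^2\,\ud t\int_0^T\lambda_t^2\,\ud t\Big)^{1/2}+\Big(\int_0^T\!\!\int|\Theta^\one|^2\,\ud\nu^\one\int_0^T\lambda_t\,\ud t\Big)^{1/2}.
\]
Each term is the product of a variable in $L^2$ and a variable with all moments (for $\lambda$, see Lemma \ref{lem:mom}). By H\"older's inequality, $A_T\in L^p$ for all $p\in[1,2)$. Since $K_T$ has all moments, \eqref{eq:dom} follows. In both cases $\xi\in L^p$ for $p\in[1,2)$.

By Lemma \ref{lem:prod}, $G^uY$ is a local submartingale for every $u\in\cA$, and a local martingale if $u$ is a maximizer. By \eqref{eq:bounds} and \eqref{eq:dom} it is dominated by an integrable variable, so it is a true submartingale, respectively martingale. Hence $\cU=\cA$ and $Y_t\le J_t(u)$, with equality for maximizers. Lemma \ref{lem:essinf} gives $Y=W^N$, and the case $t=0$ shows that maximizers are optimal.

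Finally, $\Theta^\ii_t(z)=\Delta Y_t$ at each atom $(t,z)$ of $m^\ii$. Two predictable fields that agree at these atoms agree $\Pp\otimes\nu^\ii$-a.e., so $Y$ determines $\Theta$.
\end{proof}

\noindent We turn to existence, starting from the Bellman principle.

\begin{proposition}\label{prop:bellman}
If $\bE[\xi]<+\infty$, then $W^N$ has a c\`adl\`ag modification, and $G^uW^N$ is a nonnegative submartingale for every $u\in\cU$.
\end{proposition}

\begin{proof}
Fix $u\in\cU$, $s\le t$ and $\varepsilon>0$. By Lemma \ref{lem:essinf}, $0\le G^u_tW^N_t\le\bE[G^u_T\xi|\F_t]$, which is integrable, and $W^N_t=\inf_nJ_t(v^n)$ for some sequence $v^n\in\cA$. Let $v$ follow $u$ on $[0,t]$ and $v^n$ on $(t,T]$, where $n$ is the first index with $G^u_tJ_t(v^n)\le G^u_tW^N_t+\varepsilon$. This index is $\F_t$-measurable, so $v\in\cA$ and
\[
G^u_sW^N_s\le G^u_sJ_s(v)=\bE[G^u_tJ_t(v)|\F_s]\le\bE[G^u_tW^N_t|\F_s]+\varepsilon.
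\]
Thus $G^uW^N$ is a submartingale. Taking $u=u_N$, so is $W^N$.

On the event $D$ that no claim occurs in $(s,t]$, we have $G^v_t\ge G^v_s$ for every $v\in\cA$. Therefore $J_s(v)=\bE[J_t(v)G^v_t/G^v_s|\F_s]\ge\bE[\ind_DW^N_t|\F_s]$, and the same lower bound holds for $W^N_s$. It follows that
\[
0\le\bE[W^N_t]-\bE[W^N_s]\le\bE[\ind_{D^c}W^N_t]\le\bE[\ind_{D^c}\,\xi]\longrightarrow0\qquad\text{as }t\downarrow s,
\]
and (A) provides the modification.
\end{proof}

\begin{theorem}[Existence]\label{th:ex}
Suppose that $\bE[\xi]<+\infty$.
\begin{itemize}
\item[i)] There is $\Theta\in\mathcal I$ such that $(W^N,\Theta)$ solves \eqref{eq:bsde}.
\item[ii)] A strategy is admissible and optimal if and only if it is a maximizer for $(W^N,\Theta)$. In particular, an optimal strategy exists.
\item[iii)] If $\bE[\xi^2]<+\infty$, this solution is square integrable.
\end{itemize}
\end{theorem}

\begin{proof}
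i) By Proposition \ref{prop:bellman}, (A) and (B), we can write $W^N=W^N_0+M^\Theta+A$ with $\Theta\in\mathcal I$ and $A$ predictable and nondecreasing. Define $\widetilde f$ and $f$ from $(W^N,\Theta)$, and set
\[
B_t=A_t-\int_0^tf_s\,\ud s.
\]
Since $W^N_T=\xi$, we have to show that $B=0$. Lemma \ref{lem:prod} reads
\begin{equation}\label{eq:key}
G^u_tW^N_t=W^N_0+L^u_t+\int_0^tG^u_{s^-}\Big(\ud B_s+\big(f_s-\widetilde f_s(u_s)\big)\,\ud s\Big).
\end{equation}
For $u\in\cU$ the left-hand side is a nonnegative submartingale. By the uniqueness in (A), $L^u$ is then a martingale and the integral is nondecreasing.

Let $u$ follow a maximizer on $[0,\tau_n]$ and $u_N$ afterwards. It is admissible by Remark \ref{rem:trunc}, and on $[0,\tau_n]$ the integral in \eqref{eq:key} reduces to $\int G^u_-\,\ud B$. Since $G^u_->0$ and $n$ is arbitrary, $B$ is nondecreasing.

Now let $u\in\cU$ be arbitrary. Take expectations in \eqref{eq:key} and use $f\ge\widetilde f(u)$ and $G^u\ge\gamma$:
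\[
\bE\big[e^{-\eta X^u_T}\big]-W^N_0\ \ge\ \bE[\gamma B_T].
\]
The infimum of the left-hand side over $u\in\cU$ is zero, and the right-hand side does not depend on $u$. Since $\gamma>0$, we get $B_T=0$, hence $B=0$.

ii) For $u\in\cU$, equation \eqref{eq:key} now gives
\[
\bE\big[e^{-\eta X^u_T}\big]-W^N_0=\bE\int_0^TG^u_{s}\big(f_s-\widetilde f_s(u_s)\big)\,\ud s,
\]
which vanishes exactly when $u$ is a maximizer. Every maximizer $u$ is admissible: by \eqref{eq:key}, $G^uW^N$ is a nonnegative local martingale, so $\bE[G^u_T\xi]\le W^N_0$.

iii) Since $0\le W^N_t\le\bE[\xi|\F_t]$, we have $\bE[(W^N_\sigma)^2]\le\bE[\xi^2]$ for every stopping time $\sigma\le T$. In particular $\bE\int_0^T(W^N_t)^2\,\ud t<+\infty$. By the product rule,
\[
(W^N_t)^2=(W^N_0)^2+2\int_0^tW^N_{s^-}\,\ud M^\Theta_s+2\int_0^tW^N_sf_s\,\ud s+\sum_{i=1}^2\int_0^t\!\int|\Theta^\ii|^2\,\ud m^\ii,
\]
and $W^Nf\ge0$ by \eqref{eq:sign}. If $(\sigma_n)$ localizes the stochastic integral, then
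\[
\sum_{i=1}^2\bE\int_0^{\sigma_n}\!\!\int|\Theta^\ii|^2\,\ud\nu^\ii\le\bE\big[(W^N_{\sigma_n})^2\big]\le\bE[\xi^2].
\]
Monotone convergence concludes the proof.
\end{proof}

\noindent Theorems \ref{th:ver} and \ref{th:ex}, with Lemma \ref{lem:essinf}, give every conclusion of \citet[Corollary 5.6]{CC24}.

\begin{corollary}\label{cor:main}
Suppose that \eqref{eq:moment} holds, as is the case when Assumption \ref{ass} holds and $\bE[\xi^2]<+\infty$. Then:
\begin{itemize}
\item[i)] the BSDE \eqref{eq:bsde} has a unique square-integrable solution, its first component is $W^N$, and the value process is $V_t=e^{\eta_tX^N_t}W^N_t$;
\item[ii)] maximizers exist, and they are exactly the optimal reinsurance strategies.
\end{itemize}
\end{corollary}

\begin{remark}
The same conclusions hold under Assumption \ref{ass} alone whenever a square-integrable solution exists. Indeed, Theorem \ref{th:ver} then gives $\bE[\xi]<+\infty$ and $Y=W^N$, so the solution is the one constructed in Theorem \ref{th:ex}.
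\end{remark}

\section{The moment condition}\label{sec:moment}

\noindent We first give sufficient conditions for \eqref{eq:moment}. The next bound is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:exp}
Under Assumption \ref{ass} i), the expectation $\bE\big[\exp\big(aC_T+a\int_0^T\lambda_t\,\ud t\big)\big]$ is finite for every $a>0$ if $\ell=0$, and for all sufficiently small $a>0$ if $\bE[\ell(Z^\one)]<\alpha$.
\end{proposition}

Suppose that Assumption \ref{ass} i) holds. Suppose also that either Assumption \ref{ass} ii) holds or $q^{u_M}_t/\lambda_{t^-}$ is bounded, as under the expected value and variance principles. Since $\xi\le e^{\eta e^{rT}C_T}$, condition \eqref{eq:moment} then holds for every $\eta$ if $\ell=0$, and for small $\eta$ if $\bE[\ell(Z^\one)]<\alpha$. In particular, for the Cox process with shot noise intensity ($\ell=0$) the original statement needs no correction. With self-excitation it does.

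\begin{example}\label{ex:counter}
Take $T=\beta=\lambda_0=\rho=1$, $\alpha=2$, $Z^\one=Z^\two=1$ and $\ell(z)=z$. Let $c=1$, $U=[0,1]$, $\Phi(z,u)=uz$ and $q(t,\omega,u)=2(1-u)$. Marks and premiums are bounded, so Assumption \ref{ass} holds.

The probability of exactly $n$ claims and no external shock in $[0,1]$ is
\[
\pi_n=\int_{0<t_1<\dots<t_n\le1}\ \prod_{j=1}^n\lambda_{t_j^-}\ \exp\Big(-\int_0^1(\lambda_s+1)\,\ud s\Big)\,\ud t_1\cdots\ud t_n,
\]
where $\lambda_s=1+\sum_{t_j\le s}e^{-2(s-t_j)}$. Here $\lambda_{t_j^-}\ge je^{-2}$ and $\lambda_s\le n+1$, so
\[
\pi_n\ \ge\ \frac1{n!}\cdot n!\,e^{-2n}\cdot e^{-n-2}=e^{-3n-2}.
\]
Since $C_T=N^\one_T$, we obtain $\bE[e^{3C_T}]=+\infty$, contrary to \citet[Proposition 3.6(a)]{CC24}.

Let $\bar\eta=\sup\{a\ge0:\ \bE[e^{-aX^N_T}]<+\infty\}$. Then $\bar\eta\le3$, because $X^N_T\le e^r(R_0+1)-C_T$, and $\bar\eta>0$ by Proposition \ref{prop:exp}. If $\eta>\bar\eta/2$, for instance if $\eta=2$, then $\bE[\xi^p]=+\infty$ for some $p\in[1,2)$. By Theorem \ref{th:ver}, the BSDE has no square-integrable solution. Hence Theorem 5.5 and Corollary 5.6 of \citet{CC24} fail under Assumption \ref{ass} alone.

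Finally, fix any $p\in[1,2)$ and take $\bar\eta/2<\eta<\bar\eta/p$. Then $\bE[\xi^p]<+\infty$ and all strategies are admissible, yet there is no square-integrable solution. So the exponent $2$ in Theorem \ref{th:ex} iii) cannot be lowered. Parts i) and ii) of that theorem still solve the reinsurance problem in this range.
\end{example}

\appendix

\section{Technical proofs and auxiliary results}\label{app}

\noindent The first bound is known \citep[see][Proposition 2.10]{BCCS24}. We use it only in the part of Theorem \ref{th:ver} that does not assume \eqref{eq:moment}.

\begin{lemma}\label{lem:mom}
Under Assumption \ref{ass} i), $\int_0^T\lambda_t\,\ud t$ and $\int_0^T\lambda_t^2\,\ud t$ have moments of all orders.
\end{lemma}

\begin{proof}
Let $g(x)=1+x^k$, with $k\ge1$ an integer. By \eqref{eq:lambda}, $g(\lambda_t)-\int_0^th(\lambda_s)\,\ud s$ is a local martingale, where
\[
h(x)=\alpha(\beta-x)g'(x)+x\,\bE\big[g(x+\ell(Z^\one))-g(x)\big]+\rho\,\bE\big[g(x+Z^\two)-g(x)\big].
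\]
This is a polynomial of degree at most $k$, so $h\le bg$ on $[0,+\infty)$ for some $b>0$. Then $e^{-bt}g(\lambda_t)$ is a nonnegative local supermartingale, and $\bE[\lambda_t^k]\le e^{bT}g(\lambda_0)$ for $t\le T$. As $k$ is arbitrary, Jensen's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
In both cases there is $b>0$ with
\begin{equation}\label{eq:ab}
a+\bE\big[e^{aZ^\one+b\ell(Z^\one)}\big]\le1+\alpha b.
\end{equation}
If $\ell=0$, take $b$ large. If $\bE[\ell(Z^\one)]<\alpha$, choose $b$ so small that $\bE[e^{b\ell(Z^\one)}]<1+\alpha b$; then \eqref{eq:ab} holds for all small $a$.

We use an exponential-affine process of the kind considered by \citet{DZ11}, namely $H_t=\exp\big(aC_t+a\int_0^t\lambda_s\,\ud s+b\lambda_t\big)$. By \eqref{eq:lambda}, its drift rate is
\[
H_t\Big\{\lambda_t\Big(a-\alpha b+\bE\big[e^{aZ^\one+b\ell(Z^\one)}\big]-1\Big)+k\Big\},\qquad k=\alpha\beta b+\rho\big(\bE[e^{bZ^\two}]-1\big).
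\]
By \eqref{eq:ab} this is at most $kH_t$. So $e^{-kt}H_t$ is a nonnegative local supermartingale and $\bE[H_T]\le e^{kT+b\lambda_0}$. Since $b\lambda_T\ge0$, the proposition follows.
\end{proof}

\end{document}
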